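# Staircase and Shortage Inequalities for Multi-echelon Lot-Sizing with Returns and Lost Sales: Exact Separation and Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-echelon remanufacturing lot-sizing problem for which Quezada, Gicquel and Kedad-Sidhoum introduced the $(\ell,k,U)$ inequalities. We give two families of inequalities, valid for arbitrary yields, which imply the $(\ell,k,U)$ inequalities and can be separated exactly in polynomial time. Suppose that yields are stationary, that all costs are nonnegative in echelon form, and that disassembly and discarding costs satisfy a regularity condition. The new relaxation then has integrality gap at most $\kappa+4$, where $\kappa$ is a ratio of holding costs of used products and unrefurbished parts. The gap of the $(\ell,k,U)$ relaxation is unbounded already for $\kappa=0$. Our bound is tight up to an additive constant.

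**Keywords:** Lot-sizing · Remanufacturing · Valid inequalities · Separation · Integrality gap

## 1 Introduction

Remanufacturing turns used products into products that can be sold again. Its supply is not under the planner's control: used products arrive over time in limited numbers, and only some of their parts can be recovered.

We study a system in which returned products are disassembled, their parts are refurbished, and the refurbished parts are reassembled. Each operation has a setup cost, stocks are charged in every period, and unmet demand is lost at a penalty. A late setup saves inventory and has access to more returns, but it cannot serve earlier demand.

Quezada et al. [12] strengthened the mixed-integer formulation of this problem with the $(\ell,k,U)$ inequalities, which take the limited returns into account. They proved that these inequalities are valid and at least as strong as the earlier $(k,U)$ inequalities. They separated them heuristically and left exact separation open. To our knowledge, no stronger family and no bound on the integrality gap have been given for this problem.

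We make three contributions.

First, we introduce *staircase inequalities*, which combine setups from all three echelons, and *shortage inequalities*, which bound the demand that the returns received so far cannot cover. They are valid for arbitrary yields and imply every $(\ell,k,U)$ inequality. For $I$ parts and $T$ periods, both families can be separated exactly in $O(IT^4)$ operations, and so can the $(\ell,k,U)$ inequalities themselves.

Second, we bound the integrality gap. This is our main result (Proposition 5). It requires stationary yields, nonnegative costs in echelon form, and a regularity condition on disassembly and discarding costs. The bound is $\kappa+4$, and a plan attaining it is found in polynomial time. The number $\kappa$ compares the cost of holding a used product, or all the parts recovered from it, with the cost of holding its cheapest part. It is zero if these holding costs vanish and is at least $I$ otherwise. The bound does not depend on the horizon, the returns, the demands, the setup costs or the lost-sales penalties. In contrast, even with one part, three periods and $\kappa=0$, the gap remains unbounded after adding *all* valid inequalities that involve the setups of a single process.

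Third, we examine the limits of this bound. The gap of our relaxation can approach $\kappa$. With time-varying yields, no polynomial method has a constant ratio unless P = NP. Under the Unique Games Conjecture, the same holds for stationary yields if $\kappa$ is unrestricted.

Section 2 reviews earlier work and Sect. 3 states the model. Section 4 presents the inequalities, Sect. 5 analyzes the gap, and Sect. 6 concludes.

## 2 Related Works

Strong formulations for single-echelon lot-sizing with remanufacturing were studied by Retel Helmrich et al. [15] and Ali et al. [1]. Their models include a manufacturing option, so that a shortage of returns never causes lost sales. Loparic et al. [10] introduced the $(k,U)$ inequalities for uncapacitated lot-sizing with sales. These were applied to each echelon of the present system in [13] and extended to limited returns in [12]. Our Lemma 1(ii) and the case analysis for the staircase inequalities follow the validity proof in [12].

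Using the setups of several echelons in one inequality is a known idea when supply is unlimited. It appears in the dicut inequalities of Rardin and Wolsey [11] and in the inequalities of Zhang et al. [17] and Zhao and Zhang [18] for serial systems. The staircase inequalities bring this pattern to a system with returns and yields.

The shortage inequalities use the coefficient reduction behind the knapsack-cover inequalities of Carr et al. [2]. Levi et al. [6] and Li [9] used covering inequalities to approximate single-level capacitated lot-sizing. Our rounding borrows the random shift of Levi et al. [7] for the setups, and it reduces the demands in a way similar to [9]. These works do not treat a limited supply shared by several parts with different yields, which is the main difficulty in Sect. 5.

## 3 Problem Description and Modeling

### 3.1 Production System

The periods are $1,\dots,T$. We write $(a,b]$ for the set of periods $t$ with $a<t\le b$. For a sequence $u$, we write $u(U)=\sum_{t\in U}u^t$ and $u(a,b]=\sum_{a<t\le b}u^t$. Empty sums are zero.

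In period $t$, a quantity $r^t\ge0$ of used products (item $0$) is returned, and the demand is $d^t\ge0$. A product contains $\alpha_i$ units of part $i\in\{1,\dots,I\}$.

- Process $0$ disassembles used products. In period $t$, a fraction $\pi_i^t\in(0,1]$ of the parts $i$ is recoverable (item $i$).
- Process $i$ refurbishes item $i$ into the serviceable item $I+i$.
- Process $I+1$ assembles the finished product, item $2I+1$.

Used products and recoverable parts may be discarded. We put $\pi_i=\max_t\pi_i^t$ and number the parts so that $\pi_1=\min_i\pi_i$. We also put

$$\hat\pi_i^{a,b}=\max\{\pi_i^t: a\le t\le b,\ t\ge 1\},\qquad R_i(\ell,t)=\sum_{\ell<\nu\le t}r^\nu\hat\pi_i^{\nu,t},$$

where a maximum over the empty set is zero.

### 3.2 Echelon Stock Formulation

We use the variables of [12]: production $X_p^t$, setups $Y_p^t$, the stock $S_0^t$ of used products, echelon stocks $E_i^t$, discarded quantities $Q_i^t$ and lost sales $L^t$. Sales are $v^t=d^t-L^t$. Each part $i$ passes through three stages $j$. The following abbreviations express its stocks and flows in units of finished product.

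| stage $j$ | stock $e_{ij}^t$ | output $x_{ij}^t$ | setup $y_{ij}^t$ |
|---|---|---|---|
| 1 | $E_i^t/\alpha_i$ | $\pi_i^tX_0^t$ | $Y_0^t$ |
| 2 | $E_{I+i}^t/\alpha_i$ | $X_i^t/\alpha_i$ | $Y_i^t$ |
| 3 | $E_{2I+1}^t$ | $X_{I+1}^t$ | $Y_{I+1}^t$ |

All initial stocks are zero. Let $h_i^t$ be the echelon holding cost of item $i\ge1$. The problem is

$$\min\ \sum_{t}\Big(\sum_{p}f_p^tY_p^t+h_0^tS_0^t+\sum_{i=1}^{2I+1}h_i^tE_i^t+l^tL^t+\sum_{i=0}^{I}q_i^tQ_i^t+g^tX_0^t\Big)\tag{1}$$

subject to the following constraints, for all $t$, $p$ and $i$:

$$X_p^t\le M_p^tY_p^t\tag{2}$$
$$S_0^t=S_0^{t-1}+r^t-X_0^t-Q_0^t\tag{3}$$
$$e_{i1}^t=e_{i1}^{t-1}+x_{i1}^t-v^t-Q_i^t/\alpha_i\tag{4}$$
$$e_{ij}^t=e_{ij}^{t-1}+x_{ij}^t-v^t\qquad(j=2,3)\tag{5}$$
$$e_{i1}^t\ge e_{i2}^t\ge e_{i3}^t\ge0,\qquad 0\le L^t\le d^t,\qquad S_0,X,Q\ge0\tag{6}$$
$$Y_p^t\in\{0,1\}.\tag{7}$$

The bound $L^t\le d^t$ is implicit in [12], where the validity proof uses it. We take

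$$M_0^t=\min\Big\{r(0,t],\frac{d(t-1,T]}{\min_i\pi_i^t}\Big\},\qquad M_i^t=\alpha_i\min\{R_i(0,t),\,d(t-1,T]\},\qquad M_{I+1}^t=\min_i\frac{M_i^t}{\alpha_i}.$$

All results remain true for larger constants. A *plan* is a solution of (2)–(7), and $z^*$ is the optimal cost.

Let $D_U^t=\sum_{u\in U,\,u\ge t}d^u$. For a part $i$, a stage $j$, periods $0\le\ell\le k$ and a nonempty set $U\subseteq(k,T]$ with last element $t^*$, the $(\ell,k,U)$ inequality of [12, Proposition 1] is

$$\hat\pi_i^{\ell,t^*}S_0^\ell+(e_{i1}^\ell-e_{ij}^\ell)+e_{ij}^k+\sum_{k<t\le t^*}\min\{R_i(\ell,t),D_U^t\}\,y_{ij}^t\ \ge\ v(U).\tag{8}$$

## 4 Staircase and Shortage Inequalities

A *staircase* on $(a,b]$ is a nondecreasing map $s:(a,b]\to\{1,2,3\}$. It is a *$j$-staircase* if all its values are at least $j$. Its weight for part $i$ is $y_i(s)=\sum_{a<t\le b}y_{i,s(t)}^t$.

**Lemma 1.** *Every solution of (3)–(6) has the following properties.*

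*(i) If $s$ is a $j$-staircase on $(a,b]$ and $x_{i,s(t)}^t=0$ for all $t\in(a,b]$, then $e_{ij}^a\ge v(a,b]$.*

*(ii) For $\ell<\theta$,*

$$x_{ij}(\ell,\theta]\le\hat\pi_i^{\ell+1,\theta}S_0^\ell+(e_{i1}^\ell-e_{ij}^\ell)+R_i(\ell,\theta).\tag{9}$$

*Proof.* (i) Put $s(a)=j$. By (4)–(6), for $t\in(a,b]$,

$$e_{i,s(t)}^t\le e_{i,s(t)}^{t-1}-v^t\le e_{i,s(t-1)}^{t-1}-v^t.$$

Sum over $t$ and use the nonnegativity of the last stock.

(ii) By (3), $x_{i1}^t\le\hat\pi_i^{t,\theta}(S_0^{t-1}-S_0^t+r^t)$ for $t\in(\ell,\theta]$. Since $\hat\pi_i^{t,\theta}$ is nonincreasing in $t$, summation gives (9) for $j=1$. For $j>1$, constraints (4)–(6) give

$$0\le e_{i1}^\theta-e_{ij}^\theta\le e_{i1}^\ell-e_{ij}^\ell+x_{i1}(\ell,\theta]-x_{ij}(\ell,\theta],$$

and (9) follows from the case $j=1$. □

**Proposition 1.** *The following inequalities are valid for (2)–(7), for arbitrary yields and every part $i$.*

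*Staircase inequalities. For a stage $j$, periods $0\le\ell\le k\le\tau\le T$, a $j$-staircase $s$ on $(k,T]$ and $U\subseteq(k,T]$:*

$$\hat\pi_i^{\ell+1,\tau}S_0^\ell+(e_{i1}^\ell-e_{ij}^\ell)+e_{ij}^k+\sum_{k<t\le\tau}R_i(\ell,t)\,y_{i,s(t)}^t+\sum_{t>\tau}D_U^t\,y_{i,s(t)}^t\ \ge\ v(U).\tag{10}$$

*Shortage inequalities. For periods $0\le\ell\le k\le a\le b\le T$, a staircase $s$ on $(a,b]$, and sets $U'\subseteq(\ell,k]$ and $U\subseteq(k,b]$ such that $\Delta:=d(U')/\pi_1+d(U)/\pi_i-r(\ell,a]$ is positive:*

$$S_0^\ell+\frac{\delta\,e_{11}^\ell+L(U')}{\pi_1}+\frac{e_{i1}^k+L(U)}{\pi_i}\ \ge\ \Delta\,\big(1-y_i(s)\big),\tag{11}$$

*where $\delta=1$ if $\ell<k$ and $\delta=0$ if $\ell=k$.*

*Proof.* All terms on the left of (10) and (11) are nonnegative.

For (10), let $\mu$ be the first period after $\tau$ with $y_{i,s(\mu)}^\mu=1$, or $T+1$ if there is none. The term of period $\mu$ is at least the sales in $U\cap(\mu-1,T]$. It remains to show that the other terms add up to at least $v(k,\mu-1]$.

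Let $\theta$ be the last period of $(k,\tau]$ with $y_{i,s(\theta)}^\theta=1$, or $k$ if there is none. The staircase has no setup on $(\theta,\mu-1]$, so $e_{ij}^\theta\ge v(\theta,\mu-1]$ by Lemma 1(i). We consider two cases.

– Case 1: $\theta=k$. The term $e_{ij}^k$ suffices.

– Case 2: $\theta>k$. The balance equations on $(k,\theta]$ give

$$v(k,\mu-1]\le v(k,\theta]+e_{ij}^\theta\le e_{ij}^k+x_{ij}(\ell,\theta].$$

By (9), $x_{ij}(\ell,\theta]$ is at most the sum of the first two terms of (10) and the term of period $\theta$.

Inequality (11) is trivial if $y_i(s)\ge1$. If $y_i(s)=0$, Lemma 1(i) gives $e_{i1}^a\ge v(a,b]$. Together with (3) and (4), this yields

$$e_{i1}^k+\pi_iX_0(k,a]\ge v(U),\qquad \delta e_{11}^\ell+\pi_1X_0(\ell,k]\ge v(U'),\qquad S_0^\ell+r(\ell,a]\ge X_0(\ell,a].$$

Divide the first inequality by $\pi_i$ and the second by $\pi_1$, and add all three. The result is (11). □

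The proof shows that (10) holds at any point of the linear relaxation whose setups along $s$ are binary. Likewise, (11) holds at any such point with $y_i(s)=0$ or $y_i(s)\ge1$.

Let $\mathcal P$ be the linear relaxation of (2)–(7) with all inequalities (10) and (11) added. Let $z_{\mathcal P}$ be the minimum of (1) over $\mathcal P$.

**Proposition 2.** *Every point of $\mathcal P$ satisfies all $(\ell,k,U)$ inequalities. Moreover, for every integer $N\ge2$ there is an instance with $I=1$, $T=3$, unit yields, and only setup and lost-sales costs, for which $z_{\mathcal P}=z^*=1$. On this instance, the linear relaxation strengthened by all valid inequalities containing the setups of at most one process has value at most $2/N$.*

*Proof.* In (8), $R_i(\ell,t)$ is nondecreasing in $t$ and $D_U^t$ is nonincreasing. Let $\tau$ be the last $t\in(k,t^*]$ with $R_i(\ell,t)\le D_U^t$, or $k$ if there is none. Inequality (10) with this $\tau$ and $s\equiv j$ has the same setup coefficients as (8), and $\hat\pi_i^{\ell+1,\tau}\le\hat\pi_i^{\ell,t^*}$. Hence it implies (8).

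Now take $\alpha_1=1$, $r=(N,0,0)$, $d=(0,1,N-1)$ and $f_0^1=f_1^2=l^2=1$, with all other costs zero. Inequality (10) with $j=1$, $\ell=k=\tau=0$, $U=\{2\}$ and $s=(1,2,2)$ reads $Y_0^1+Y_1^2+L^2\ge1$. Producing everything in period 2 costs $1$, so $z_{\mathcal P}=z^*=1$.

Let $\Pi(u_1,u_2,u_3)$ denote the continuous variables obtained when all three processes handle $u_t$ units in period $t$ and nothing is lost or discarded. Consider $\Pi(1,1,N-2)$ with $Y_0^1=Y_1^2=1/N$ and all other setups equal to $1$. This point costs $2/N$, and

$$\Pi(1,1,N-2)=\tfrac1N\,\Pi(N,0,0)+\big(1-\tfrac1N\big)\,\Pi\big(0,\tfrac N{N-1},\tfrac{N(N-2)}{N-1}\big).$$

The two terms extend to plans with $Y_0=(1,1,1)$ and $Y_0=(0,1,1)$ respectively. So the point satisfies every valid inequality whose setup variables belong to process $0$. Exchanging the first two periods in this decomposition handles process $1$. For process $2$, note that $\Pi(1,1,N-2)$ with all setups equal to $1$ is a plan. □

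The staircase inequalities alone would also leave an unbounded gap. Take $I=1$, $T=2$, unit yields, $\alpha_1=1$, $r=(N-1,N)$, $d=(0,N)$ and $f_0^2=l^2=1$, with all other costs zero. Use the lots $(N-1,1)$ on every process, with $Y_0^2=1/N$ and all other setups equal to $1$. In any inequality (10) with $2\in U$ that contains $Y_0^2$, this variable contributes at least $1$, and either $e_{11}^1$ or $Y_0^1$ contributes at least $N-1$. So this point, of cost $1/N$, satisfies (10). Inequality (11) gives $L^2+Y_0^2\ge1$.

We now turn to separation.

**Proposition 3.** *Given a point of the linear relaxation, for each of the families (8), (10) and (11) one can find a most violated inequality, or prove that none is violated, in $O(IT^4)$ operations. Consequently, an optimal point of $\mathcal P$ can be computed in polynomial time.*

*Proof.* Fix a part $i$ and tabulate $\hat\pi_i$ and $R_i$. For any given weights on the pairs (stage, period), dynamic programming finds a lightest staircase on an interval in $O(T)$ operations.

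*Family (10).* Fix $j$, $\tau$ and a stage $m\ge j$. Consider the $j$-staircases with values at most $m$ on $(k,\tau]$ and at least $m$ on $(\tau,T]$. Every $j$-staircase has this form for some $m$. The violation is the sum of

$$\sum_{u\in U,\ u>\tau}\Big(v^u-d^u\sum_{\tau<t\le u}y_{i,s(t)}^t\Big)$$

and a second term that depends only on $\ell$, $k$ and the restrictions of $U$ and $s$ to $(k,\tau]$. The two terms can be maximized separately. For the first, enumerate the $O(T^2)$ staircases on $(\tau,T]$ and keep the periods with a positive summand. For the second, put all of $(k,\tau]$ into $U$, enumerate $(\ell,k)$, and find a lightest staircase for the weights $R_i(\ell,t)y_{ij'}^t$, $j\le j'\le m$. Each $\tau$ takes $O(T^3)$ operations.

*Family (11).* For each $(a,b)$, find a staircase of minimum weight and put $\zeta=1-y_i(s)$. If $\zeta\le0$, no inequality with this $(a,b)$ is violated. Otherwise, for each $(\ell,k)$, the best sets $U'$ and $U$ consist of the periods $u$ with $\zeta d^u>L^u$. With prefix sums, the violation is evaluated in constant time. A positive violation forces $\Delta>0$.

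*Family (8).* For $\ell\le k\le\tau\le b$ and $U\subseteq(k,b]$, consider (10) with $s\equiv j$ and with $\hat\pi_i^{\ell,b}$ as the coefficient of $S_0^\ell$. Its left-hand side is at least that of (8). Equality holds for $b=t^*$ and the period $\tau$ used in Proposition 2. It therefore suffices to enumerate $(\ell,k,\tau,b)$. The best $U$ is chosen as for (10), and prefix sums evaluate each quadruple in constant time.

The last claim follows from the polynomial equivalence of separation and optimization [4]. □

## 5 Worst-Case Analysis

We use the following assumptions.

- **(A1)** Yields are stationary: $\pi_i^t=\pi_i$ for all $i$ and $t$.
- **(A2)** All cost coefficients in (1) are nonnegative.
- **(A3)** There are numbers $q_0,\dots,q_I\ge0$ and $g\ge q_0$ such that $g\le g^t\le4g$, $\ q_i\le q_i^t\le4q_i$ and $q_i\le h_i^T$ for all $t$ and all $i=0,\dots,I$.

Assumption (A3) is the regularity condition mentioned earlier. It holds, for example, if disassembly and discarding costs are stationary, discarding a used product costs no more than disassembling it, and discarding an item costs no more than leaving it in the final stock. It also holds if $g^t$ and $q_i^t$ are all zero.

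### 5.1 Rounding Procedure

Let $W_i^t=e_{i1}^t/\pi_i$ be the echelon stock of recoverable part $i$, measured in used products. Fix $c\in(0,1/3)$ and put $K=1/(1-3c)$. The coordinates of a given point of $\mathcal P$ are marked with a bar. For $0\le t<T$ define

$$C_i^t=K\bar W_i^t,\qquad B^t=\max_iC_i^t,\qquad A^t=K\bar S_0^t+B^t,$$

and put $A^T=B^T=C_i^T=0$. These numbers also vanish for $t=0$.

**Proposition 4.** *Assume (A1) and (A2). From any point of $\mathcal P$, one can compute in polynomial time a plan with the following properties, for all $i$ and $t$.*

*(a) Its setup cost is at most $1/c$ times that of the point.*

*(b) $L^t\le K\bar L^t$, and $e_{ij}^t\le K\bar e_{ij}^t$ for $j=2,3$.*

*(c) $S_0^t+W_1^t\le A^t$, $\ W_1^t\le B^t$ and $0\le W_i^t-W_1^t\le C_i^t$. In particular, no used product or part is in stock at the end of period $T$.*

*(d) If $\pi_i=\pi_1$, then $W_i^t=W_1^t$ and $Q_i^t=0$.*

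*Proof.* **Step 1: setups.** For each process $p$, draw $\xi$ uniformly from the real interval $(0,c]$. Set $Y_p^t=1$ if some number $\lambda\in\xi+c\mathbb Z$ satisfies $\bar Y_p(0,t-1]<\lambda\le\bar Y_p(0,t]$, and $Y_p^t=0$ otherwise. The first event has probability at most $\bar Y_p^t/c$. There are $O(T)$ possible outcomes, and we keep the cheapest. This gives (a).

Every interval of periods without a setup of $p$ has $\bar Y_p$-weight less than $c$. Call $(a,b]$ *$(i,j)$-blocked* if it carries a $j$-staircase $s$ with $y_i(s)=0$ for the rounded setups. Such a staircase consists of at most three intervals without setups, so

$$1-\bar y_i(s)\ge1-3c=1/K.$$

Empty intervals are blocked, and so are subintervals of blocked intervals.

**Step 2: sales.** Put $L^t=\min\{d^t,K\bar L^t\}$. Then $v^t\le\bar v^t$, and $v^t=d^t-K\bar L^t$ whenever $v^t>0$.

Suppose that $(k,b]$ is $(i,j)$-blocked. Apply (10) with $\ell=0$, $\tau=k$ and $U=\{t\in(k,b]:v^t>0\}$, extending the staircase by the value $3$ after $b$. We have $D_U^t\le d(U)$, and $D_U^t=0$ for $t>b$. Hence $\bar e_{ij}^k+\bar L(U)\ge d(U)/K$, that is,

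$$v(k,b]\le K\bar e_{ij}^k.\tag{12}$$

Next suppose that $\ell\le k\le a\le b$ and that $(a,b]$ is $(i,1)$-blocked. Let $U'$ and $U$ be the periods of $(\ell,k]$ and $(k,b]$ with $v^t>0$. Multiplying (11) by $K$ and rearranging gives

$$\frac{v(\ell,k]}{\pi_1}+\frac{v(k,b]}{\pi_i}\le K\big(\bar S_0^\ell+\delta\bar W_1^\ell+\bar W_i^k\big)+r(\ell,a].$$

This also holds when $\Delta\le0$, because $v\le d$. From this inequality and (12) we obtain

$$v(a,b]/\pi_i\le C_i^a,\tag{13}$$
$$v(k,b]/\pi_i\le A^k+r(k,a],\tag{14}$$
$$v(\ell,k]/\pi_1+v(k,b]/\pi_i\le A^\ell+C_i^k+r(\ell,a]\qquad\text{if }\ell<k<T.\tag{15}$$

Here (13) is trivial for $a=T$, and (14) is trivial for $k=T$.

**Step 3: refurbishing and reassembly.** Let $b_{ij}(t)$ be the largest $b\in\{t,\dots,T\}$ such that $(t,b]$ is $(i,j)$-blocked. This function is nondecreasing in $t$. We have $b_{i1}\ge b_{i2}\ge b_{i3}$, and $b_{i3}$ does not depend on $i$. If $y_{ij}^t=0$, then $b_{ij}(t-1)=b_{ij}(t)$, because a $j$-staircase can be extended to the left by the value $j$.

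For $j=2,3$, put

$$e_{ij}^t=v(t,b_{ij}(t)],\qquad x_{ij}^t=v(b_{ij}(t-1),b_{ij}(t)].$$

Then (5) holds, $e_{i2}^t\ge e_{i3}^t\ge0$, and $x_{ij}^t=0$ whenever $y_{ij}^t=0$. Inequality (12) gives $e_{ij}^0=0$ and property (b).

**Step 4: disassembly.** Let $V^t=v(0,t]/\pi_1$. Let $o(t)$ be the last period up to $t$ with a disassembly setup, or $0$ if there is none. Define

$$G^t=\min_{0\le\ell\le t}\{A^\ell+r(\ell,t]+V^\ell\}-V^t,$$
$$\Xi^t=\min_{o(t)\le u\le T}\{\min(G^u,B^u)+V^u\},$$
$$Z_i^t=\min_{0\le k\le t}\{C_i^k+(1/\pi_1-1/\pi_i)\,v(k,t]\}.$$

The number $G^t$ will be the total stock $S_0^t+W_1^t$, and $\Xi^t$ will be the cumulative quantity disassembled. The number $Z_i^t$ is the surplus of part $i$ that we keep. Put

$$X_0^t=\Xi^t-\Xi^{t-1},\qquad W_i^t=\Xi^t-V^t+Z_i^t,\qquad S_0^t=G^t-(\Xi^t-V^t).$$

Inequality (14) with $i=1$ and $a=b=t$ gives $G^t\ge0$. Hence $G^0=\Xi^0=Z_i^0=0$, and the initial stocks are zero. The sequence $\Xi$ is nondecreasing and changes only in periods with a disassembly setup. Taking $u=t$ gives $\Xi^t-V^t\le\min(G^t,B^t)$, so $S_0^t\ge0$.

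Equations (3) and (4) hold with

$$Q_0^t=G^{t-1}+r^t-v^t/\pi_1-G^t,\qquad Q_i^t=\alpha_i\pi_i\big(Z_i^{t-1}+(1/\pi_1-1/\pi_i)v^t-Z_i^t\big).$$

Both quantities are nonnegative by the definitions of $G$ and $Z_i$. We also have $G^t\le A^t$ and $0\le Z_i^t\le C_i^t$. If $\pi_i=\pi_1$, then $Z_i^t=C_i^0=0$. This proves the inequalities in (c), as well as (d).

**Step 5: enough parts are disassembled.** We must show that $e_{i1}^t\ge e_{i2}^t$. Fix $i$ and $t$, and put $a=o(t)$ and $b=b_{i1}(t)$. Then $(a,b]$ is $(i,1)$-blocked. Since $b\ge b_{i2}(t)$, it suffices to prove $W_i^t\ge v(t,b]/\pi_i$.

The number $\Xi^t$ equals $B^u+V^u$ or $A^\ell+r(\ell,u]+V^\ell$, for some $u\ge a$ and $\ell\le u$. Since $A^\ell\ge B^\ell$, there is therefore an index $\ell$ such that

$$\Xi^t\ge V^\ell+H,\qquad H=\begin{cases}B^\ell&\text{if }\ell\ge a,\\ A^\ell+r(\ell,a]&\text{if }\ell<a.\end{cases}$$

In both cases $H\ge v(\ell,b]/\pi_i$, by (13) and (14) respectively. For part $1$, this argument gives $\Xi^t\ge V^{b_{11}(t)}\ge V^t$.

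By the definition of $Z_i^t$, the desired bound on $W_i^t$ is equivalent to

$$\Xi^t-V^k+C_i^k\ge v(k,b]/\pi_i\qquad\text{for all }k\le t.\tag{16}$$

We consider three cases.

– Case 1: $k\ge a$. Then $(k,b]$ is $(i,1)$-blocked. Inequality (16) follows from (13) and $\Xi^t\ge V^t\ge V^k$.

– Case 2: $k<a$ and $k\le\ell$. Since $\pi_1\le\pi_i$,

$$\Xi^t-V^k\ge v(k,\ell]/\pi_1+v(\ell,b]/\pi_i\ge v(k,b]/\pi_i.$$

– Case 3: $\ell<k<a$. The left-hand side of (16) is at least $A^\ell+r(\ell,a]-v(\ell,k]/\pi_1+C_i^k$, and (15) applies.

Thus (3)–(7) hold, and all final stocks are zero.

It remains to check (2). Production is zero when there is no setup. The bounds involving returns follow from (3) and from (9) with $\ell=0$. The bounds involving demand follow from $X_0^t\le V^T-V^{t-1}$ and from $x_{ij}^t\le v(t-1,T]$ for $j=2,3$. □

### 5.2 Results

Let $w_i^t=\alpha_i\pi_ih_i^t$ be the cost of holding the parts $i$ recovered from one used product, and let $w^t=\sum_{i=1}^Iw_i^t$. Let $\kappa\ge0$ be the least number such that

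$$\max\{h_0^t,w^t\}\le\kappa\min_{1\le i\le I}w_i^t\qquad\text{for all }t<T,$$

with $\kappa=\infty$ if there is no such number.

**Proposition 5.** *Assume (A1)–(A3) and $\kappa<\infty$. Then*

$$z_{\mathcal P}\le z^*\le(\kappa+4)\,z_{\mathcal P},$$

*and a plan of cost at most $(\kappa+4)z_{\mathcal P}$ can be computed in polynomial time. If all parts have the same yield, the factor improves to $\max\{\kappa,1\}+3$.*

*Now assume (A1)–(A3), equal yields and $h_0^t\le w^t$ for $t<T$. If discarding parts is forbidden, both in the problem and in $\mathcal P$, then the factor is $4$, whatever the values of $I$ and $\kappa$.*

*Proof.* Apply Proposition 4 to an optimal point of $\mathcal P$, and split (1) into four groups of terms.

*Setups.* Their cost increases by a factor of at most $1/c$.

*Lost sales and stocks of items $I+1,\dots,2I+1$.* Their cost increases by a factor of at most $K$.

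*Stocks of items $0,\dots,I$ in a period $t<T$.* We omit the index $t$. By (c), the plan pays

$$h_0(S_0+W_1)+(w-h_0)W_1+\sum_iw_i(W_i-W_1)\ \le\ Kh_0\bar S_0+\max\{h_0,w\}B+\sum_iw_i(W_i-W_1).$$

By the definition of $\kappa$,

$$\max\{h_0,w\}B\le K\kappa\,\min_iw_i\,\max_i\bar W_i\le K\kappa\sum_iw_i\bar W_i.$$

The sum $\sum_iw_i(W_i-W_1)$ is at most $K\sum_iw_i\bar W_i$, and it vanishes if the yields are equal. So this group increases by a factor of at most $K(\kappa+1)$, or $K\max\{\kappa,1\}$ for equal yields.

*Disassembly, discarding, and final stocks of items $0,\dots,I$.* Define

$$\psi(u)=gu+q_0\,(r(0,T]-u)+\sum_{i=1}^Iq_i\alpha_i(\pi_i-\pi_1)u.$$

This function is nondecreasing because $g\ge q_0$. The plan disassembles $V^T$ used products and discards the others. It discards $\alpha_i(\pi_i-\pi_1)V^T$ units of part $i$ and has no final stock. By (A3), it pays at most $4\psi(V^T)$.

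Let $\bar u=\bar X_0(0,T]$. Summing (4) for part $1$ gives $\pi_1\bar u\ge\bar v(0,T]$, so $\bar u\ge V^T$. Summing (3) and (4) then gives

$$\bar Q_0(0,T]+\bar S_0^T=r(0,T]-\bar u,\qquad \bar Q_i(0,T]+\bar E_i^T\ge\alpha_i(\pi_i-\pi_1)\bar u.$$

By (A3), the point pays at least $\psi(\bar u)\ge\psi(V^T)$. This group therefore increases by a factor of at most $4$.

The choice $c=1/(\kappa+4)$ gives $1/c=K(\kappa+1)=\kappa+4$. For equal yields, put $\kappa'=\max\{\kappa,1\}$ and $c=1/(\kappa'+3)$, so that $1/c=K\kappa'=\kappa'+3$.

In the last variant, (4) shows that all the $\bar W_i^t$ coincide. Hence $\max\{h_0,w\}B=K\sum_iw_i\bar W_i$, and the third group increases by a factor of at most $K$. By (d), the plan discards no part. Take $c=1/4$. □

In particular, under (A1)–(A3) the gap is at most $4$ if used products and recoverable parts have no holding cost before period $T$. It is also at most $4$ if $I=1$ and $h_0^t\le w_1^t$ for $t<T$. The instances of Proposition 2 satisfy (A1)–(A3) with $\kappa=0$, so no such bound holds for the $(\ell,k,U)$ inequalities.

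For time-varying yields, the rounding still works if more returns are available.

**Proposition 6.** *Assume (A2) only, and let $\rho=\max_{i,t}\pi_i/\pi_i^t$. From any point of $\mathcal P$, one can compute in polynomial time a plan for the instance with returns $\rho r^t$ that satisfies (a) and (b) of Proposition 4, together with $S_0^t\le\rho A^t$ and $W_i^t\le B^t+C_i^t$.*

*Proof.* The inequalities used in Step 2 depend on the yields only through the numbers $\pi_i$. The construction therefore gives a plan for the instance with stationary yields $\pi_i$.

Replace $e_{i1}^t$ by $\min\{e_{i1}^t,v(t,T]\}$, which is still at least $e_{i2}^t$. The inflow $e_{i1}^t-e_{i1}^{t-1}+v^t$ required in period $t$ is then at most $\min\{\pi_iX_0^t,\,v(t-1,T]\}$. Multiply $r$ and $S_0$ by $\rho$, and disassemble

$$\min\{\rho X_0^t,\ v(t-1,T]/\min_i\pi_i^t\}$$

used products in period $t$. With the true yields, this provides the required inflow of every part. Discard all excess. Constraint (2) follows as in Step 5. □

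### 5.3 Limits of the Bound

**Proposition 7.** *For every $\kappa\ge2$, there are instances with parameter $\kappa$ that satisfy (A1)–(A3) and for which $z^*/z_{\mathcal P}$ is arbitrarily close to $\kappa$ or larger.*

*Proof.* Take $I=2$, $T=3$, unit yields, $\alpha_1=\alpha_2=1$, $r=(N+1,0,N)$ and $d=(0,1,N)$, with $N\ge2$. The nonzero costs are $h_1^1=1$, $h_2^1=\kappa-1$, $f_0^3=f_1^2=\kappa$ and $l^t=2\kappa$.

Consider a plan with $Y_0^3=Y_1^2=0$, and let $\Lambda=L^2+L^3$. Since $Y_1^2=0$, we have $X_0^1\ge e_{11}^1\ge1-\Lambda$. Since $Y_0^3=0$, at most $N+1$ products are disassembled, so $Q_2^1\le\Lambda$ and $e_{21}^1\ge1-2\Lambda$. The plan costs at least $\kappa(1-2\Lambda)+2\kappa\Lambda=\kappa$. Any other plan pays a setup of cost $\kappa$. Hence $z^*\ge\kappa$.

Now take $L=0$ and

$$X_0=(1,N,1),\qquad X_1=(1,0,N),\qquad X_2=X_3=(0,1,N).$$

The nonzero discards are $Q_2^1=Q_1^3=1$ and $Q_0^3=N-1$. Put $Y_0^3=1/N$, $Y_1^2=0$, and all other setups equal to $1$. Then $S_0=(N,0,0)$, $e_{11}=(1,N,0)$ and $e_{21}=(0,N-1,0)$. This point satisfies (2)–(6) and costs $1+\kappa/N$.

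By the remark after Proposition 1, only staircases containing $Y_0^3$ need to be checked. These are identically equal to $1$.

In (10), the term in $Y_0^3$ is at least $1$ when $3\in U$. The rest of $v(U)$ is covered as follows.

- If $k=2$, then $e_{i1}^2\ge N-1$.
- If $k\le1$ and $\tau\le1$, the term in $Y_0^2$ equals $v(U)$.
- If $k\le1$ and $\tau\ge2$, then $S_0^\ell+R_i(\ell,2)\ge N$.

In (11), $y_i(s)<1$ forces $(a,b]=\{3\}$. For $\ell=0$ we have $\Delta\le0$. For $\ell=1$ we have $\Delta\le N+1$ and $S_0^1=N\ge(N+1)(1-1/N)$. For $\ell=2$ we have $\Delta\le N$ and $e_{i1}^2\ge N-1$.

Thus $z_{\mathcal P}\le1+\kappa/N$, and we let $N\to\infty$. □

To show that other polynomial methods face similar limits, we use two published results. First, it is NP-hard to approximate the size of a minimum set cover within any constant factor [14]. Second, assume the Unique Games Conjecture [5]. For every $k\ge2$ and $\varepsilon>0$, it is then NP-hard to distinguish acyclic digraphs on $n$ vertices in which $(1/k+\varepsilon)n$ vertices meet all $k$-vertex paths from those in which $(1-\varepsilon)n$ vertices are needed [16, Theorem 1.1].

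**Proposition 8.** *It is NP-hard to approximate $z^*$ within any constant factor*

*(i) on instances with time-varying yields that satisfy (A2), (A3) and $\kappa=0$;*

*(ii) assuming the Unique Games Conjecture, on instances that satisfy (A1)–(A3), with no restriction on $\kappa$.*

*Proof.* In both constructions all $\alpha_i$ equal $1$, and all data not mentioned are zero.

(i) Let $F_1,\dots,F_T$ be proper subsets of $\{1,\dots,I\}$ that cover this set. Put $\pi_i^t=0.6$ if $i\in F_t$ and $\pi_i^t=0.5$ otherwise. Put $r^1=T$, $d^T=0.5T+0.1$, $f_0^t=1$ and $l^T=10T$.

If the disassembly periods index a cover, dividing the returns equally among them gives at least $d^T$ units of every part. Otherwise some part has at most $0.5T$ units, and lost sales cost at least $T$. So $z^*$ is the size of a minimum cover.

(ii) Let the vertices $1,\dots,n$ be in topological order. With each vertex $u$, associate the *vertex segment* $[2u-1,2u]$ and the *links* $[0,2u-1]$ and $[2u,2n+1]$. With each arc $(u,u')$, associate the link $[2u,2u'-1]$. The weight $\omega_J$ of a segment $J$ is $n+1$ times its length, plus $1$ for a vertex segment. Put $\Omega=(n+1)(2n+1)+k-1$.

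A *packing* is a set of segments with disjoint interiors. A packing of weight greater than $\Omega$ must cover $[0,2n+1]$, so it traces a path with at least $k$ vertices. Conversely, every such path gives such a packing. Hence a vertex set meets all $k$-vertex paths if and only if deleting its vertex segments leaves no packing of weight greater than $\Omega$.

The horizon has one block of periods for each $m=1,\dots,2n+1$. Block $m$ starts with a period without demand. It then has one period $t_J$, with demand $\omega_J$, for each segment $J$ ending at $m$. Let $\sigma_m$ be the last period of block $m$, with $\sigma_0=0$.

All yields equal $1$, and $r^1=d(0,T]+\Omega$. Put $\Gamma=3n$ and $l^t=\Gamma$. There is one part for each segment $J=[m,m']$. Its holding cost as a recoverable part is $\Gamma$ in period $\sigma_m$ if $m>0$. Its refurbishing setup in period $t_J$ costs $1$ if $J$ is a vertex segment and $\Gamma$ if $J$ is a link. One extra part has recoverable holding cost $\Gamma$ in every period.

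Let $F$ be a vertex set meeting all $k$-vertex paths, and delete its vertex segments. Let $\Phi(m)$ be the largest weight of a packing of remaining segments in $[0,m]$. Disassemble $\Phi(m)-\Phi(m-1)$ products in the first period of block $m$, and $\omega_J$ products in each period $t_J$. The returns suffice because $\Phi(2n+1)\le\Omega$. Constraint (2) holds because $\Phi(m)-\Phi(m-1)$ is at most the demand of block $m$.

Serve each demand from the disassembly of its own period, with one exception. For a remaining segment $J=[m,m']$, the part $J$ needed in period $t_J$ is taken from the first periods of blocks $m+1,\dots,m'$, which supply $\Phi(m')-\Phi(m)\ge\omega_J$ units. It is refurbished in period $t_J-1$. Unused parts are discarded immediately. This plan costs $|F|$. In particular, $z^*\le n$.

Conversely, take an optimal plan. It pays no setup of cost $\Gamma$, and its lost sales and charged stocks total at most $1/3$. Let $F$ be the set of vertices whose setups it pays, so that $|F|\le z^*$, and delete their segments. For a remaining segment $J=[m,m']$ we have $Y_J^{t_J}=0$, and therefore

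$$X_0(\sigma_m,t_J-1]\ge v(\sigma_m,t_J-1]+v^{t_J}-e_{J1}^{\sigma_m}.$$

For a packing of remaining segments, these ranges of periods are disjoint. In every other period $t$, the quantity $X_0^t$ is at least $v^t$ minus the opening stock of the extra part. Summing gives

$$r^1\ge d(0,T]+\sum_J\omega_J-2/3.$$

The weights are integers, so the packing has weight at most $\Omega$. Hence $F$ meets all $k$-vertex paths. Thus $z^*$ is the minimum size of such a set, and the claim follows from [16]. □

## 6 Conclusion and Perspectives

The staircase and shortage inequalities strictly strengthen the $(\ell,k,U)$ inequalities, and all three families can be separated exactly in polynomial time. Under (A1)–(A3), the new inequalities reduce the integrality gap from unbounded to at most $\kappa+4$. For $\kappa\ge2$, the worst-case gap lies between $\kappa$ and $\kappa+4$.

We report no computational experiments. The test instances of [12] have time-varying yields and discarding costs, so Propositions 1, 3 and 6 and the first part of Proposition 2 apply to them, but Proposition 5 does not. Testing the inequalities in a branch-and-cut algorithm is a natural next step. It also remains open to determine the exact gap for small $\kappa$, to remove (A3), and to obtain a guarantee for the stochastic problem of [13]. Finally, the primal-dual methods of [3, 8] suggest looking for an algorithm with a similar guarantee that does not solve the relaxation.

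## References

1. Ali, S.A.S., Doostmohammadi, M., Akartunalı, K., van der Meer, R.: A theoretical and computational analysis of lot-sizing in remanufacturing with separate setups. Int. J. Prod. Econ. **203**, 276–285 (2018)
2. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA 2000, pp. 106–115 (2000)
3. Carnes, T., Shmoys, D.B.: Primal-dual schema for capacitated covering problems. Math. Program. **153**, 289–308 (2015)
4. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
5. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC 2002, pp. 767–775 (2002)
6. Levi, R., Lodi, A., Sviridenko, M.: Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. Math. Oper. Res. **33**(2), 461–474 (2008)
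7. Levi, R., Roundy, R., Shmoys, D., Sviridenko, M.: A constant approximation algorithm for the one-warehouse multiretailer problem. Manag. Sci. **54**(4), 763–776 (2008)
8. Levi, R., Roundy, R.O., Shmoys, D.B.: Primal-dual algorithms for deterministic inventory problems. Math. Oper. Res. **31**(2), 267–284 (2006)
9. Li, S.: Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In: SODA 2017. arXiv:1610.02056
10. Loparic, M., Pochet, Y., Wolsey, L.A.: The uncapacitated lot-sizing problem with sales and safety stocks. Math. Program. **89**(3), 487–504 (2001)
11. Rardin, R.L., Wolsey, L.A.: Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems. Eur. J. Oper. Res. **71**(1), 95–109 (1993)
12. Quezada, F., Gicquel, C., Kedad-Sidhoum, S.: New valid inequalities for a multi-echelon multi-item lot-sizing problem with returns and lost sales. In: ICCL 2021. LNCS, vol. 13004, pp. 192–207. Springer (2021)
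13. Quezada, F., Gicquel, C., Kedad-Sidhoum, S., Vu, D.Q.: A multi-stage stochastic integer programming approach for a multi-echelon lot-sizing problem with returns and lost sales. Comput. Oper. Res. **116**, 104865 (2020)
14. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: STOC 1997, pp. 475–484 (1997)
15. Retel Helmrich, M.J., Jans, R., van den Heuvel, W., Wagelmans, A.P.M.: Economic lot-sizing with remanufacturing: complexity and efficient formulations. IIE Trans. **46**(1), 67–86 (2014)
16. Svensson, O.: Hardness of vertex deletion and project scheduling. arXiv:1206.3408 (2012)
17. Zhang, M., Küçükyavuz, S., Yaman, H.: A polyhedral study of multiechelon lot sizing with intermediate demands. Oper. Res. **60**(4), 918–935 (2012)
18. Zhao, M., Zhang, M.: Multiechelon lot sizing: new complexities and inequalities. Oper. Res. **68**(2), 534–551 (2020)
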